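# Heights and fibrations decide the Orbit Problem for polynomial loops in two variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Kannan-Lipton Orbit Problem is decidable for all polynomial maps in two variables with algebraic coefficients: given such a map $f$ and two algebraic points $p,q$, one can decide whether $f^n(p)=q$ for some $n$. Every negative instance has a finite certificate, built from relations with one-variable maps and from linear identities between monomials in the iterates of $f$. When $f$ is dominant and its topological degree is smaller than its first dynamical degree, as for Hénon maps, the target may be any algebraic set. We give no complexity bound. In three variables, the Orbit Problem is at least as hard as the zero problem for second-order holonomic sequences.

## 1 Introduction

A loop whose body is a fixed assignment generates one sequence of states, and the first question about it is whether a given state occurs. A positive answer is established by running the loop. A negative answer needs a finite certificate.

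For linear assignments, Kannan and Lipton [9] decided the question, and Fijalkow et al. [7] determined when a semialgebraic certificate exists. De Oliveira, Prevosto, Habermehl and Bensalem [4] derive certificates from left-eigenvectors of the map and of its *elevations*, which describe its action on monomials. They also obtain a certificate for every negative integer instance. Elevation linearises the solvable polynomial maps [3], but no map whose iterates have unbounded degree. Beyond solvable maps, two difficulties appear:

1. the orbit may satisfy no polynomial equation, and the map may have no non-constant polynomial eigenvector;
2. a very large state may fall back onto a small target.

As an example, take $f(x,y)=(x-2^Ny)\cdot(2x,y)$, started at $(1,1)$. For $n\le N$, the $n$-th state is a non-zero multiple of $(2^n,1)$. The $N$-th state has exponentially many digits in $N$, and the next one is the origin.

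**The polynomial Orbit Problem.** We study the following question:

> Given a polynomial map $f$ and two points $p,q$, all with algebraic coefficients, is there an $n\ge0$ such that $f^n(p)=q$?

Müllner, Moosbrugger and Kovács [12] showed that it is at least as hard as the Skolem problem for linear recurrences. The decidability of the latter has recently been announced, but the polynomial question is still recorded as open in [11], where reachability of a half-space is proved undecidable. Periodicity of a point is decidable [14], and the zero sets of some particular orbits can be certified $p$-adically [13]. Classical height arguments settle point targets for special classes, such as endomorphisms of projective space and Hénon maps.

In two variables, Xie [15] proved that the times at which an orbit meets a curve form a finite union of arithmetic progressions. His proof uses Siegel's theorem and does not provide a test for whether this set is empty. To our knowledge, no decision procedure was known for arbitrary polynomial maps in two variables.

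Write $\lambda_1$ for the growth rate of the degrees of the iterates, and $\lambda_2$ for the number of preimages of a general point. Table 1 places our results.

| Hypotheses on $f$ | Linear, any dimension | Two variables, dominant, $\lambda_2<\lambda_1$ | Two variables, arbitrary |
|---|---|---|---|
| Earlier work | Point targets decidable [9]; certificates [4, 7] | Height growth [8]; structure of return times [15] | Structure of return times [15] |
| Contributions | | Algebraic targets decidable | Point targets decidable |

**Table 1** Earlier results and the contributions of this paper.

More precisely, over the algebraic numbers:

- in two variables, every negative instance with a point target has a certificate, so the Orbit Problem is decidable (Theorem 1);
- if moreover $f$ is dominant and $\lambda_2<\lambda_1$, the same holds for every algebraic target (Theorem 2);
- in three variables, the Orbit Problem encodes the zero problem for second-order holonomic sequences (Theorem 3).

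The proof builds on the geometry at infinity of Favre and Jonsson [6] and on the Hodge index method of Boucksom, Favre and Jonsson [2]. Our three-term height inequality is a case of Xie's recursive inequalities [16], applied to heights in [10].

Three ideas come from [15]: following chains of preimage curves with at most two branches at infinity, bounding their degrees near the eigenvaluation, and treating separately an invariant class carried by finitely many valuations. There, Siegel's theorem is applied to a curve visited infinitely often. We must exclude a *single* visit, and we replace Siegel's theorem by a Riemann–Hurwitz estimate that compares the growth of heights along a curve with their growth along the orbit. The height bound in Property 6 is of the kind studied in [8, 10] and announced in [15, §0.4]. What we need from that property is the geometric alternative that accompanies the bound.

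## 2 Setting

Points, curves and maps are defined over $\overline{\mathbb Q}$ unless stated otherwise. A *curve* is a closed subset of $\mathbb A^2$ of pure dimension one, possibly empty. *Dense* means Zariski dense.

Let $f:\mathbb A^2\to\mathbb A^2$ be polynomial and put $d_j=\deg f^j$. If $f$ is dominant, we write $\lambda=\lambda_1=\lim d_j^{1/j}$ and $e=\lambda_2$. Then $d_j\ge\lambda^j$ and $e\le\lambda^2$. Replacing $f$ by $f^m$ raises $\lambda$ and $e$ to the power $m$.

For an irreducible curve $\Gamma$, let $a_j(\Gamma)$ be the degree of the cycle $f^j_*\Gamma$. It is the degree of the image curve multiplied by $\deg(f^j|_\Gamma)\le e^j$, and it is $0$ if $\Gamma$ is contracted.

Let $h(x,y)$ be the absolute logarithmic height of $(1:x:y)$, and put $h_j=h\circ f^j$. We have $h_1\le d_1h_0+O(1)$. By Northcott's theorem, $h$ tends to infinity along every infinite orbit.

**The Orbit Problem.** We write $p_n=f^n(p)$. For an algebraic set $T$, the instance $\mathcal O(f,p,T)$ is *negative* if $p_n\notin T$ for all $n\ge0$.

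**Divisors and valuations.** Let $f$ be dominant and defined over a field $k$ of characteristic zero. A *model* is obtained from $\mathbb P^2_k$ by blowing up finitely many closed points. It is *admissible* if these all lie over the line at infinity $L$. In that case the components at infinity form a basis of the Picard group, and over $\bar k$ they form a normal crossing tree of rational curves.

A *divisor* is a real divisor on a model, identified with its pull-backs. It is *at infinity* if it lies over $L$. Its affine part $D_{\rm aff}$ is its image cycle in $\mathbb P^2$, restricted to $\mathbb A^2$. With $L_j=f^{j*}L$, we have
$$f^*D\cdot f^*D'=e\,(D\cdot D'),\qquad L_i\cdot L_j=e^id_{j-i}\quad(i\le j).\tag1$$
By Riemann–Roch, $D$ is big if $D^2>0$ and $D\cdot L>0$.

Valuations $u$ of $k(x,y)$ are real-valued and trivial on $k$. We write $u(D)$ for the value of a local equation of $D$ at the centre of $u$, and say that $u$ is *at infinity* if $u(L)>0$. Two rational divisors have a minimum and a maximum on a higher model, obtained by principalising a sum of fractional ideals, and valuations commute with these operations. We use weak approximation, Abhyankar's inequality and the absence of defect in residue characteristic zero [5].

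Every divisor has a push-forward $f_*D$ [2, Cor. 2.6]. To construct it, take a target model on which no curve of the model of $D$ is contracted. Its normalisation in the field extension given by $f^*$ dominates the model of $D$, and $f_*D$ is the norm of $D$. Hence $f_*$ preserves effectivity, and
$$f_*D\cdot D'=D\cdot f^*D',\qquad u(f_*D)=\sum_{u'\circ f^*=u}n_{u'}\,u'(D)\quad\text{with } n_{u'}>0.\tag2$$
If $f$ is a morphism from the model of $D$ to $\mathbb P^2$, then $(f_*D)_{\rm aff}$ is the affine part of the image cycle of $D$.

▶ **Lemma 1.** Let $N,N'$ be nef classes with $N\cdot L=N'\cdot L=1$. Let $M\cdot L=0$ and put $\|M\|=\sqrt{-M^2}$. Then
$$|N\cdot M|\le\|M\|,\qquad |(N-N')\cdot M|\le\sqrt{2N\cdot N'}\,\|M\|.$$

**Proof.** The intersection form is negative definite on $L^\perp$. Apply Cauchy–Schwarz, using $-(N-L)^2\le1$ and $-(N-N')^2\le2N\cdot N'$. ◀

We quote two results of Favre and Jonsson on dominant polynomial maps over $\mathbb C$.

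▶ **Fact A** ([6, Theorem C]). If $e=\lambda^2$, one of the following holds.

1. The map $f$ is conjugate, by a polynomial automorphism, to a map $(P(x),Q(x,y))$.
2. We have $d_j=O(\lambda^j)$, and $f$ extends to a self-morphism of a projective compactification of $\mathbb C^2$ with at most quotient singularities.

▶ **Fact B** ([6, Propositions 2.3 and 2.5, Lemma A.3, Theorem 3.1 and its proof]). If $e<\lambda^2$, there is a valuation $v$ with $v(L)=1$ and $v\circ f^*=\lambda v$, such that on each admissible model the form $D\mapsto v(D)$ on divisors at infinity is intersection with a nef class.

If $v$ is not divisorial, its centre on some admissible model is a point $o$ at which $f$ is holomorphic and $f(o)=o$. In local coordinates, one of the following holds.

1. The boundary is $\{zw=0\}$, and $f$ is monomial, given by a non-negative integer matrix whose spectral radius $\lambda$ is irrational.
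2. The boundary is $\{z=0\}$, and $f(z,w)=(z^\lambda,\alpha z^cw+P(z))$ with $\alpha\ne0$.

**Elevation.** For $\mathbf n\in\mathbb N^{J+1}$, let $\Psi_{\mathbf n}$ be the vector of all products $\prod_j m_j\circ f^j$, where $m_j$ is a monomial of degree at most $n_j$. The projective height of $\Psi_{\mathbf n}$ at a point is exactly $\sum n_jh_j$.

▶ **Definition 1.** Let $V$ be the plane or an irreducible curve. A *witness* on $V$ for $\mathbf r\in\mathbb Q^{J+1}$ is an identity $P\,\Psi_{\mathbf n'}=A\,\Psi_{\mathbf n}$ on $V$. Here $P$ is a polynomial not identically zero on $V$, $A$ is a constant matrix, and $\mathbf n-\mathbf n'$ is a positive multiple of $\mathbf r$.

A witness yields a computable $C$ such that $\sum r_jh_j\ge-C$ at the points of $V$ where $P\neq0$. If $V$ is a curve, we enlarge $C$ to cover the finitely many other points. We call such an inequality *witnessed*.

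**Example.** For $f=(f_1,f_2)=(y,y^2-x)$, the identity $(1,x,y)=(1,f_1^2-f_2,f_1)$ witnesses $2h_1-h_0\ge-C$.

▶ **Lemma 2.** Let $f$ be dominant. A witness for $\mathbf r$ exists on the plane if $\sum r_jL_j$ is big, and on an irreducible curve $\Gamma$ if $\sum r_ja_j(\Gamma)>0$.

**Proof.** Scale $\mathbf r$ and write it as $\mathbf n-\mathbf n'$ with $n_0\ge1$. On a suitable smooth projective model of $V$, put $D=\sum n_jL_j$ and $D'=\sum n_j'L_j$. In both cases $D-D'$ is big.

The entries of $\Psi_{\mathbf n}$ generate $\mathcal O(D)$ and include $1,x,y$. So $R'=\bigoplus_NH^0(ND)$ is finite over the graded subalgebra $R$ that they generate, and has the same fraction field. Choose $0\ne Q\in R_{N_0}$ with $QR'\subset R$. For large $N$, the divisor $N(D-D')-N_0D'$ has a section $s\ne0$. Every entry of $Qs\,\Psi_{(N+N_0)\mathbf n'}$ then lies in $R_{N+N_0}$, which is spanned by $\Psi_{(N+N_0)\mathbf n}$. In particular $P=Qs$ is a polynomial on $V$. ◀

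▶ **Lemma 3.** Given $\varphi\in\overline{\mathbb Q}(t)$ and $a,b\in\mathbb P^1(\overline{\mathbb Q})$, one can decide whether $\varphi^n(a)=b$ for some $n$.

**Proof.** Constant maps are trivial. If $\deg\varphi\ge2$, compute $C$ with $h\circ\varphi\ge2h-C$. The orbit either repeats or exceeds the height $\max(C,h(b))$, after which its height increases. If $\deg\varphi=1$, conjugate it to $t+1$ or $ct$. The only non-trivial question is then $c^n=b/a$. Either $c$ is a root of unity, or $h(c)>0$ and $n=h(b/a)/h(c)$. ◀

▶ **Definition 2.** A *fibration* is a pair $(g,\varphi)$ of rational functions, with $g\in\overline{\mathbb Q}(x,y)$ non-constant and $g\circ f=\varphi\circ g$. Its *base points* are the finitely many indeterminacy points of $g$ in $\mathbb A^2$. An irreducible curve is *vertical* if the function $g$ of some fibration is constant on it, the value $\infty$ being allowed.

▶ **Definition 3.** A *certificate* of $\mathcal O(f,p,T)$ is a finite tree built with two rules:

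- *shift:* $p\notin T$, and $\mathcal O(f,p_1,T)$ has a certificate;
- *split:* each $\mathcal O(f^m,p_r,T)$, $0\le r<m$, has a certificate.

Its leaves are of five types. In the last two, $f$ is required to be dominant.

**(C1)** The point $p$ is periodic and its cycle avoids $T$.

**(C2)** There are a rational map $\pi:\mathbb P^1\dashrightarrow\mathbb A^2$, a map $\varphi$ and a point $a$ with $f\circ\pi=\pi\circ\varphi$ and $\pi(a)=p$. The set $\pi^{-1}(T)$ is finite and the $\varphi$-orbit of $a$ avoids it.

**(C3)** $T=\{q\}$, and there is a fibration without base points such that the $\varphi$-orbit of $g(p)$ avoids $g(q)$.

**(C4)** $T=\{q\}$, and there is a curve $W$ with $f^{-1}(W)\subset W$ and $p\notin W$. Inequalities $h_j\ge2h_0-C$, with various $j\in[1,J]$, are witnessed outside a curve and on each component of that curve not contained in $W$. Finally, $h(p)>H:=\max(C,h_0(q),\dots,h_J(q))$.

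**(C5)** There are integers $\rho\ge2$ and $k\ge1$, a constant $H>0$, and curves $B\supset T$ and $\Pi$ with the following properties.

1. The inequality $h_2-(2\rho+1)h_1+\rho^2h_0\ge-H$ is witnessed outside $B$.
2. Each component $\Gamma\not\subset\Pi$ of $B\cup f^{-1}(\Pi)$ satisfies (a) or (b).
   - (a) For some fibration, $g$ has a constant value $\beta$ on $\Gamma$, all base points have height less than $H$, and the $\varphi$-orbit of $g(p)$ avoids $\beta$.
   - (b) On each component of $f^{-k}(\Gamma)$, an inequality $h_{j+1}\le(\rho-\varepsilon)h_j+C$ is witnessed, with $j<k$, $\varepsilon>0$ and $C<\varepsilon H$.
3. We have $h(p)\ge H$, $p_k\notin\Pi$, $p_j\notin T$ for $j<k$, and $h(p_{j+1})\ge\rho h(p_j)$ for $j\le k$.

▶ **Property 1.** Certificates can be checked algorithmically, and an instance with a certificate is negative.

**Proof.** Checking requires only computations with algebraic sets, comparisons of heights, and Lemma 3. We take the constants to be logarithms of integers, so that all comparisons are between algebraic numbers. The two rules and (C1)–(C3) are clearly sound.

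For (C4), the orbit avoids $W$. Hence each index $n$ with $h(p_n)>H$ is followed within $J$ steps by another one. If $p_n=q$, then $h_j(q)>H$ for some $j\le J$, which is false.

For (C5), we prove by induction on $n\ge k$ that $p_n\notin\Pi$ and $h(p_{j+1})\ge\rho h(p_j)$ for all $j\le n$. Assume this for $n$, so that $p_0,\dots,p_{n+1}$ have height at least $H$. Suppose that $p_n$ lies on a component $\Gamma$ of $B\cup f^{-1}(\Pi)$. Then $\Gamma\not\subset\Pi$.

In case (a), none of $p_0,\dots,p_n$ is a base point, so $\beta=g(p_n)=\varphi^n(g(p))$, which is excluded. In case (b), the inequality at $p_{n-k}$ gives $\varepsilon h(p_{n-k+j})\le C<\varepsilon H$, which is also impossible.

Thus $p_n\notin B$ and $p_{n+1}\notin\Pi$. Moreover,
$$h(p_{n+2})\ge(2\rho+1)h(p_{n+1})-\rho^2h(p_n)-H\ge(\rho+1)h(p_{n+1})-H\ge\rho h(p_{n+1}).$$
This completes the induction, and shows that $p_n\notin T$ for all $n\ge k$. ◀

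**Remark.** The shifts play the part of the certificate index of [4]. The certificate set is now described by heights, and need not be semialgebraic.

## 3 Certificates by heights and fibrations

### 3.1 Certificates of the plane Orbit Problem

Fix a negative instance $\mathcal O(f,p,T)$. We may shift it freely. We distinguish four cases:

- the orbit is not dense;
- the orbit is dense and $e=\lambda^2$;
- the orbit is dense, $e<\lambda^2$, and the height grows fast;
- the orbit is dense, $e<\lambda^2$, and the height grows slowly.

A dense orbit forces $f$ to be dominant. Density is preserved by shifting and splitting.

For an irreducible curve $\Gamma$, put $\kappa(\Gamma)=2\gamma-2+s$, where $\gamma$ is its geometric genus and $s$ its number of branches at infinity. The genus formula and Riemann–Hurwitz give
$$\kappa(\Gamma)\le(\deg\Gamma)^2,\qquad \kappa(\Gamma')\ge\delta\,\kappa(\Gamma)\ \text{ for a dominant morphism }\Gamma'\to\Gamma\text{ of degree }\delta.\tag3$$

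**Case 1: the orbit is not dense**

▶ **Property 2.** In this case the instance has a certificate, for any algebraic $T$.

**Proof.** A finite orbit gives (C1) after a shift.

Otherwise, $f$ maps each one-dimensional component of the orbit closure dominantly to such a component. After shifting and splitting, $p$ lies on an irreducible curve $V$ with $f(V)\subset V$, and its orbit is infinite. If $\kappa(V)>0$, then by (3) the map $f$ induces an automorphism of the normalisation. That automorphism has finite order, which is impossible.

So $\kappa(V)\le0$ and the normalisation is $\mathbb A^1$ or $\mathbb A^1\setminus\{0\}$. This provides $\pi$ and $\varphi$. Since $p\notin T$, the set $\pi^{-1}(T)$ is finite, and we obtain (C2). ◀

**Case 2: the orbit is dense and $e=\lambda^2$**

The following criterion will serve again in Case 4.

▶ **Lemma 4.** Assume that the orbit is dense and $T=\{q\}$. The instance has a certificate under either of these conditions.

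1. There is a fibration without base points.
2. We have $e>\lambda$, and there is a curve $W$ with $f^{-1}(W)\subset W$ such that $a_j(\Gamma)$ is unbounded for every irreducible curve $\Gamma\not\subset W$.

**Proof.** Under condition 1, the sequence $g(p_n)$ is a $\varphi$-orbit, infinite by density. It is therefore injective and eventually avoids $g(q)$. This gives (C3).

Under condition 2, for large $m$ we have $(L_m-2L)^2=e^m-4d_m+4>0$ and $d_m>2$, so $L_m-2L$ is big. Lemma 2 witnesses $h_m\ge2h_0-C$ outside a curve. Each component $\Gamma\not\subset W$ of that curve has $a_j(\Gamma)>2a_0(\Gamma)$ for some $j$, and Lemma 2 applies to it too. Shifting to a point outside $W$ of large height gives (C4). ◀

▶ **Property 3.** If the orbit is dense, $e=\lambda^2$ and $T=\{q\}$, the instance has a certificate.

**Proof.** We apply Fact A. Its first alternative gives polynomials $g,\varphi$ over $\mathbb C$, with $g$ non-constant and $g\circ f=\varphi\circ g$. By the Nullstellensatz they can be chosen over $\overline{\mathbb Q}$.

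In the second alternative, suppose first that $\lambda=1$. The constants and the coordinates of the iterates span a finite-dimensional $f^*$-stable space. An eigenvector modulo constants gives $g\circ f=\alpha g+\beta$. In both situations, condition 1 of Lemma 4 holds.

Suppose now that $\lambda>1$. Let $F$ be the extension of $f$ to the compactification $X$, and let $A$ be an ample divisor on $X$. Since $\operatorname{Pic}(\mathbb A^2)=0$, we may take $A$ supported on the boundary. Then $A\le cL$ on a common model, for some $c>0$.

The operator $U=F^*/\lambda$ is an isometry of the real Néron–Severi space of $X$, whose form is Lorentzian. The numbers $U^jA\cdot A\le c^2d_j/\lambda^j$ are positive and bounded. The powers of $U$ thus lie in a compact group, and arbitrarily high powers are close to the identity. So $F^{m*}A-2A$ is ample for some $m$. Every irreducible curve then satisfies
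$$c\,a_{mj}(\Gamma)\ge F^{mj*}A\cdot\overline\Gamma\ge2^j.$$
Condition 2 of Lemma 4 holds with $W=\emptyset$. ◀

**Case 3: the orbit is dense, $e<\lambda^2$, and the height grows fast**

We begin with a normalisation shared with Case 4. For large $m$, the integer $\rho=\lfloor e^{m/2}\rfloor+1$ satisfies $\rho<\lambda^m$ and $d_{2m}\ge2(2\rho+1)d_m$. After splitting, we may therefore assume
$$\sqrt e<\rho<\lambda,\qquad d_2\ge2td_1,\quad\text{where }t=2\rho+1.\tag4$$
By (1),
$$(L_2-tL_1+eL)^2=e\,(2e+t^2+2d_2-4td_1)>0.$$
This divisor also has positive degree, so $L_2-tL_1+\rho^2L$ is big. By Lemma 2, the inequality in (C5.1) is witnessed outside a curve $B$, for all large $H$. We enlarge $B$ so that it contains $T$.

▶ **Definition 4.** The orbit is *fast* if the points $p_n$ with $h(p_{n+1})\ge\rho h(p_n)$ are dense, and *slow* otherwise. An irreducible curve is *$k$-fast* if $a_{j+1}\ge\rho a_j$ on it for all $j<k$. It is *periodic* if some iterate $f^m$, $m\geq 1$, maps it dominantly to itself.

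Fast growth sustains itself outside $B$. The next property is what allows us to prove that the orbit never meets $B$ again.

▶ **Property 4.** Assume (4). Let $\Gamma$ be an irreducible curve that is neither periodic nor vertical. For all large $k$, no component of $f^{-k}(\Gamma)$ is $k$-fast.

**Proof.** Suppose the contrary. By König's lemma there are irreducible curves $C_0=\Gamma,C_1,C_2,\dots$ such that $f$ maps $C_k$ dominantly to $C_{k-1}$ and $C_k$ is $k$-fast. They are distinct, because $\Gamma$ is not periodic. For $n\le k$ we have
$$\deg(f^n|_{C_k})\,\deg C_{k-n}\ge\rho^n\deg C_k.\tag5$$
We will show that $\Gamma$ is vertical. In Steps 1–3 we work over $\mathbb C$.

*Step 1: each $C_k$ has at most two branches at infinity.* Suppose that $\kappa(C_l)\ge1$, and put $\delta=\deg(f^n|_{C_{l+n}})$. By (3), $\deg C_{l+n}\ge\sqrt\delta$. By (5),
$$\rho^n\le\sqrt\delta\,\deg C_l\le e^{n/2}\deg C_l.$$
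This fails for large $n$. Hence $\kappa(C_l)\le0$ for all $l$.

For a branch $c$ at infinity, write $c(\cdot)$ for the order of a function or divisor along a primitive parametrisation of $c$. Let $c_k$ be a branch of $C_k$ that maximises $c(L)$. Then $c_k(L)\ge\frac12\deg C_k$.

*Step 2: $c_k(D)/c_k(L)\to v(D)$ for every rational divisor $D$ at infinity,* where $v$ is given by Fact B. Put
$$Z_k(D)=\frac{1}{\deg C_k}\sum_c c(D),\qquad t_j=\frac{f^{j*}D\cdot L}{d_j},\qquad M_j=f^{j*}(D-t_jL),$$
where the sum is over the branches of $C_k$ at infinity. As $D$ lies between two multiples of $L$, the $t_j$ are bounded. Thus $M_j\cdot L=0$, and $\|M_j\|=O(e^{j/2})$ by (1). Lemma 1 gives
$$|v(D)-t_j|=\lambda^{-j}|v(M_j)|\le\lambda^{-j}\|M_j\|\longrightarrow0.$$

On a fixed admissible model, $Z_k$ is intersection with the class $\overline{C_k}/\deg C_k$. These classes are bounded, since their intersections with the components at infinity lie in $[0,1]$. Their limit points are nef, since the $C_k$ are distinct. The projection formula and (5) give $|Z_k(D)-t_j|\le\rho^{-j}|Z_{k+j}(M_j)|$. By Lemma 1,
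$$\limsup_k|Z_k(D)-t_j|\le\rho^{-j}\|M_j\|.$$
Letting $j\to\infty$, we get $Z_k(D)\to v(D)$.

For rational $r>v(D)$, apply this to $D'=\max(D-rL,0)$, which has $v(D')=0$. We obtain $0\le c_k(D')/c_k(L)\le2Z_k(D')\to0$. Hence $\limsup c_k(D)/c_k(L)\le v(D)$. The same argument for $-D$ completes the step.

*Step 3: the degrees of the $C_k$ are bounded.* Call a point $o$ of an admissible model *tame* if:

- $f$ is holomorphic at $o$, and both $o$ and $f(o)$ lie on one component $E$ at infinity and on no other;
- $f^*E=\lambda E$ near $o$;
- $f$ is at most $\lambda$-to-one on the complement of $E$ in a neighbourhood of $o$.

Suppose that $c_k$ is centred at a tame point. It covers a branch $c'$ of $C_{k-1}$ with some local degree $\epsilon\le\lambda$, and $\lambda c_k(E)=\epsilon c'(E)$. Hence $c_k(L)\le c'(L)\le c_{k-1}(L)$. It therefore suffices to show that $c_k$ is centred at a tame point for all large $k$.

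Suppose first that $v$ is not divisorial. Step 2, applied to the exceptional divisor over the point $o$ of Fact B, shows that $c_k$ is centred at $o$ for large $k$. In form 2, this point is tame.

Form 1 cannot occur. Its matrix $M$ has non-zero off-diagonal entries, since $\lambda$ is irrational. Also $|\det M|\le e<\lambda^2$, so its diagonal is not zero. Thus $M$ is primitive, and its powers contract the positive quadrant to a ray of irrational slope. The image of $c_k$ in $C_0$ is a branch $c$ with $(c(z),c(w))$ proportional to $M^k(c_k(z),c_k(w))$. But $C_0$ has finitely many branches, each of rational slope, a contradiction.

Suppose now that $v$ is a multiple of $\operatorname{ord}_E$, for a component $E$ of an admissible model. Then $f$ induces a map $\psi:E\to E$ of some degree $\delta\ge1$, with ramification index $\lambda$ along $E$. We have $\lambda\delta\le e$, so $\delta<\lambda$. All but finitely many points of $E$ are tame.

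At each $o\in E$, choose rational local coordinates $(z,w)$ with $E=\{z=0\}$. For a branch $c$ centred at $o$, put $\tau(c)=c(w)/c(z)\in(0,\infty]$. If a rational function $g$ has order $n$ along $E$, and $(g/z^n)|_E$ has order $m$ at $o$, then
$$c(g)=n\,c(z)+m\,c(w)\quad\text{whenever $\tau(c)$ is small enough.}$$
For regular $g$, this follows from writing $g=z^n(w^m\cdot\text{unit}+zg_1)$. The general case follows by taking quotients.

Apply this to the pull-backs of affine coordinates and local parameters at $\psi(o)$. For small $\tau(c)$, the image branch $c'$ is centred at $\psi(o)$, and
$$\tau(c')=\frac{m\,c(w)}{\lambda c(z)+m'c(w)}\le\theta\,\tau(c).$$
Here $1\le m\le\delta$ and $m'$ are integers depending on $o$, and $\theta\in(\delta/\lambda,1)$ is fixed.

By Step 2 for $E$, the branch $c_k$ is centred on $E$ for large $k$. Suppose that infinitely many $c_k$ are centred at one non-tame point $o$. Step 2 for the exceptional divisor over $o$ shows that $\tau(c_k)\to0$ along these indices. There are two possibilities.

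- If $o$ has a finite $\psi$-orbit, the image of $c_k$ in $C_0$ is centred on this orbit and has $\tau\le\theta^k\tau(c_k)\to0$.
- If the orbit is infinite, it eventually consists of tame points. The image of $c_k$ in $C_0$ is then centred at $\psi^k(o)$ for all large such $k$.

Both contradict the finiteness of the set of branches of $C_0$. So $\deg C_k\le\Delta$ for some $\Delta$.

*Step 4: $\Gamma$ is vertical.* Take a non-principal ultrapower of $\overline{\mathbb Q}$, and an algebraically closed field $\Omega$ of infinite transcendence degree over it. Call an irreducible curve $\Lambda$ over $\Omega$ *good* if it is not defined over $\overline{\mathbb Q}$, is $n$-fast for all $n$, and it and all its images have degree at most $\Delta$. Good curves are preserved by $f$ and by $\operatorname{Aut}(\Omega/\overline{\mathbb Q})$. By Łoś's theorem, the ultraproduct of the $C_k$ is good, its $n$-th image being the ultraproduct of the $C_{k-n}$.

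Let $F_\Lambda\supset\overline{\mathbb Q}$ be the field of definition of a good curve $\Lambda$. A point of $\Lambda$ is *generic on $\Lambda$* if it is not algebraic over $F_\Lambda$. Such a point is *generic in the plane*, meaning that its coordinates are algebraically independent over $\overline{\mathbb Q}$. The group $\operatorname{Aut}(\Omega/\overline{\mathbb Q})$ is transitive on the points generic in the plane, so each of them is generic on some good curve.

We claim that this curve is unique. Otherwise every such point $\eta$ is generic on two good curves. The fibre $\Phi=f^{-n}(f^n(\eta))$ has $e^n$ points, all generic in the plane. A good curve on which a point of $\Phi$ is generic contains at least $N=\lceil\rho^n/\Delta\rceil$ points of $\Phi$, since $f^n$ has degree at least $N$ on it.

Fix one such curve $\Lambda$. Each of its points in $\Phi$ is generic on another good curve. Two distinct good curves meet in at most $\Delta^2$ points, so we find $r=\lfloor N/\Delta^2\rfloor$ distinct good curves, each with at least $N$ points in $\Phi$. Therefore
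$$e^n\ge rN-\tfrac12r^2\Delta^2\ge\tfrac12rN.$$
This is false for large $n$, because $\rho^2>e$. The claim follows.

Now let $\Lambda$ be the ultraproduct, and let $\eta$ be generic on it. By uniqueness, $\Lambda$ is fixed by $\operatorname{Aut}(\Omega/\overline{\mathbb Q}(\eta))$, so $F_\Lambda\subset\overline{\mathbb Q}(\eta)$. This subfield has transcendence degree one, because $\eta$ is generic on a curve over it. By Lüroth's theorem, in its form for subfields of transcendence degree one, $F_\Lambda=\overline{\mathbb Q}(g(\eta))$ for some $g\in\overline{\mathbb Q}(x,y)$.

By transitivity and uniqueness, the image of $\Lambda$, on which $f(\eta)$ is generic, has field of definition $\overline{\mathbb Q}(g(f(\eta)))$. That field is contained in $F_\Lambda$, so $g\circ f=\varphi\circ g$ for some $\varphi$. Since $g(\eta)\in F_\Lambda$, the function $g$ is constant on $\Lambda$, and hence on some $C_k$. From $g\circ f^k=\varphi^k\circ g$, it is constant on $\Gamma$. This is the desired contradiction. ◀

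▶ **Property 5.** Assume (4). If the orbit is fast, the instance has a certificate, for any algebraic $T$.

**Proof.** Let $\Pi$ be the union of the cycles of the periodic components of $B$. No component $\Gamma\not\subset\Pi$ of $B\cup f^{-1}(\Pi)$ is periodic.

Suppose that $\Gamma$ is vertical. For large $n$, the point $p_n$ is not a base point, and $g(p_n)$ runs through an infinite $\varphi$-orbit. So it eventually avoids the value of $g$ on $\Gamma$.

For the other components, Property 4 gives a common $k$. On each component of $f^{-k}(\Gamma)$ there are then $j<k$ and a rational $\varepsilon>0$ with $a_{j+1}<(\rho-\varepsilon)a_j$. Lemma 2 supplies the witnesses of (C5.2b).

Choose $H$ large enough for all these data. As the orbit is fast, there is an arbitrarily large $n$ with
$$h(p_n)\ge H,\qquad h(p_{n+1})\ge\rho h(p_n),\qquad p_n\notin\bigcup_{j\le k}f^{-j}(B\cup\Pi).$$
The last computation in the proof of Property 1 propagates the growth for $k$ more steps. Shifting to $p_n$ gives (C5). ◀

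**Case 4: the orbit is dense, $e<\lambda^2$, and the height grows slowly**

Here we use the fact that the orbit approaches infinity at only finitely many absolute values, as in Runge's method. Put $\mu=e/\lambda$.

▶ **Property 6.** Assume (4). If the orbit is dense and slow, then
$$\limsup_n h(p_n)^{1/n}\le\mu,$$
and one of the two conditions of Lemma 4 holds.

**Proof.** Let $K$ be a number field over which $f$ and $p$ are defined. Let $S$ be a finite set of places, containing the archimedean ones, such that $p$ and the coefficients of $f$ are $S$-integral. We use models over $K$. Absolute values are normalised so that the product formula holds and $h(x,y)=\sum_\omega\log\max(1,|x|_\omega,|y|_\omega)$.

*Step 1: limit valuations.* Call an ultrafilter $\mathcal U$ on $\mathbb N$ *generic* if it contains $\{n:p_n\notin\Gamma\}$ for every curve $\Gamma$. Any set of indices whose points are dense belongs to a generic ultrafilter. Fix one. For $\omega\in S$ and $0\ne P\in K[x,y]$, put
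$$u_\omega(P)=\lim_{\mathcal U}\frac{-\log|P(p_n)|_\omega}{h(p_n)}.$$
Each of these limits is at least $-\deg P$. The product formula and $S$-integrality give $\sum_{\omega\in S}u_\omega(P)\le0$. So the limits are finite, and each $u_\omega$ defines a valuation of $K(x,y)$, trivial on $K$.

Discard the $u_\omega$ that are not at infinity; these are non-negative on polynomials. Add together those that are proportional. We obtain pairwise non-proportional valuations $u_1,\dots,u_s$ at infinity, with $\sum u_i(L)=1$ and
$$0\le\sigma(P):=-\sum_iu_i(P)\le\deg P.$$
We regard $\sigma$ as an additive function on cycles of curves in $\mathbb A^2_K$, and set
$$Z(D)=\sigma(D_{\rm aff})+\sum_iu_i(D).$$
This form vanishes on principal divisors and is non-negative on effective ones. On each model it is therefore intersection with a nef class. Since the orbit is slow,
$$Z(L_j)=\lim_{\mathcal U}\frac{h(p_{n+j})}{h(p_n)}\le\rho^j=o(d_j).$$

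Apply Lemma 1 to this nef class, to $L_j/d_j$ and to $M=D-(D\cdot L)L$. For every $D$, we get
$$Z(D)=\lim_j\frac{L_j\cdot D}{d_j}.\tag6$$
For $D=L_1$, this shows that $e\,d_{j-1}/d_j$ converges. Its limit must be $e/\lambda$. By (1) and (2), it follows that
$$Z(f^*D)=\mu Z(D),\qquad Z(f_*D)=\lambda Z(D).\tag7$$

*Step 2: the height bound.* The ratio $h(p_{n+1})/h(p_n)$ thus tends to $\mu$ along every generic ultrafilter. So for $\mu'>\mu$, the points at which it exceeds $\mu'$ lie on a curve.

Visits to a curve have density zero (a special case of [1]). Indeed, if an irreducible $\Gamma$ is visited, then $f^j(\Gamma)\not\subset\Gamma$ for all $j\ge1$, because the orbit is dense. Each $\Gamma\cap f^{-j}(\Gamma)$ is then finite, so the gaps between visits tend to infinity.

The ratios are bounded for large $n$, and we conclude that $\limsup h(p_n)^{1/n}\le\mu$. In particular $\mu\ge1$.

*Step 3: $f$ permutes the $u_i$.* Let $u'$ be a valuation at infinity, and take finitely many valuations at infinity that are not proportional to it. Weak approximation gives a function $g$ with positive value for $u'$ and negative values for the others. Then $D=\min(\max(\operatorname{div}g,0),L)$ is an effective divisor at infinity, positive for $u'$ and zero for the others. We say that $D$ *separates* $u'$ from them.

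Let $u'\circ f^*=u_i$. Then $u'$ is at infinity. If it were proportional to no $u_l$, a separating divisor would have $Z(D)=0$. But (2) gives $Z(f_*D)\ge u_i(f_*D)>0$, contrary to (7).

Every $u_i$ has such an extension $u'$, and all these extensions are pairwise non-proportional. By counting, each $u_i$ has exactly one. So there is a permutation $\pi$ with $u_{\pi(i)}\circ f^*=\mu_iu_i$ for some $\mu_i>0$. Applying (7) to a divisor that separates $u_i$ from the other $u_l$ gives $\mu_i=\mu$. Thus
$$u_{\pi(i)}\circ f^*=\mu u_i,\qquad\sigma(P\circ f)=\mu\,\sigma(P).\tag8$$

Now let $\Gamma$ be a curve over $K$, and let $D$ be its closure in $\mathbb P^2$. For large $n$, every $u_i$ vanishes on the effective divisor $D-\min(D,nL)$. So every $u_i$ vanishes on the closure $\overline\Gamma$ of $\Gamma$ in a sufficiently high model. Take this model such that $f$ is a morphism to $\mathbb P^2$. By (2), every $u_i$ also vanishes on $f_*\overline\Gamma$, and (7) gives $\sigma(f_*\Gamma)=\lambda\sigma(\Gamma)$. Hence
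$$\deg f^j_*\Gamma\ge\lambda^j\sigma(\Gamma).\tag9$$

*Step 4: an invariant field.* Define
$$\mathbb F=\{0\}\cup\{P/Q:\ \sigma(P)=\sigma(Q)=0,\ u_i(P)=u_i(Q)\text{ for all }i\}.$$
This is a field. For a sum, note that a non-zero $R=PQ'+P'Q$ has $u_i(R)\ge u_i(QQ')$ for all $i$, and that $\sigma(R)\ge0$ forces equality. By (8), $\mathbb F$ is stable under $f^*$. Since $u_1$ is trivial on $\mathbb F$, its transcendence degree over $K$ is at most one.

Suppose that $\mathbb F\ne K$. By Lüroth's theorem $\mathbb F=K(g)$, and $g$ gives a fibration. Let $G$ be the divisor of zeros of $g$ on a model where $g$ is a morphism. It is nef, and $Z(G)=0$ by the definition of $\mathbb F$. By (6), $G\cdot L_j=o(d_j)$. Lemma 1 then gives, for all $D$,
$$\frac{G\cdot D}{G\cdot L}=\lim_j\frac{L_j\cdot D}{d_j}.$$
The right side is zero when $D$ lies over a point of $\mathbb A^2$. So $g$ is constant on all such curves and has no base point. Condition 1 of Lemma 4 holds.

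Suppose that $\mathbb F=K$. Consider the free abelian group on the irreducible polynomials $P$, up to scalars, with $\sigma(P)=0$. The map $(u_1,\dots,u_s)$ is injective on it. By Abhyankar's inequality each value group has rational rank at most two, so there are at most $2s$ such polynomials.

Let $W$ be the union of their zero sets. By (8), $f^{-1}(W)\subset W$. For an irreducible $\Gamma\not\subset W$, apply (9) to the union of its Galois conjugates: $a_j(\Gamma)$ is unbounded. If $\mu>1$, condition 2 of Lemma 4 holds.

*Step 5: if $\mu=1$, then $\mathbb F\ne K$.* Here $e=\lambda>1$. Let $m$ be the order of $\pi$. Each $u_i$ satisfies $u_i\circ f^{m*}=u_i$, and is the only extension of its restriction to $f^{m*}K(x,y)$. The ramification index is one and there is no defect. So $f^{m*}$ induces a $K$-endomorphism of degree $e^m>1$ of the residue field. This field cannot then be algebraic over $K$, and $u_i$ is divisorial.

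Choose an admissible model $X$ on which all the $u_i$ are multiples of orders along components. Then $Z(D)$ depends only on the image of $D$ in $X$. So there is a nef divisor $\Theta$ at infinity on $X$ with $Z(D)=\Theta\cdot D$ on all models. By (6), each coefficient of $\Theta$ is a limit of coefficients of the effective divisors $L_j/d_j$, so $\Theta$ is effective. By (2) and (7), $f^*\Theta=e\Theta$.

This last equation is a rational linear system in the coefficients of $\Theta$. By (1), all its solutions have square zero. By the Hodge index theorem they form a line. We may therefore rescale $\Theta$ to have integer coefficients. Being nef and effective with square zero, it has degree zero on each of its components.

Pass to $\overline K$. The reduced curve $R=\Theta_{\rm red}$ is a union of trees of rational curves, so $\mathcal O(\Theta)|_R$ is trivial. Let $F:X'\to X$ be a morphism induced by $f^n$, with $X'$ admissible and dominating $X$. Let $\Theta'$ be the pull-back of $\Theta$ under the blow-down $X'\to X$.

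We have $F^*\Theta=e^n\Theta'$. If $e^n$ exceeds all coefficients of $\Theta$, then $F^*R\ge\Theta'$. So $F$ maps the scheme $\Theta'$ into $R$, and $\mathcal O(e^n\Theta')|_{\Theta'}$ is trivial.

The bundle $\mathcal O(\Theta')$ is trivial on $\Theta'_{\rm red}$, as before. The kernel of $\operatorname{Pic}(\Theta')\to\operatorname{Pic}(\Theta'_{\rm red})$ is $H^1(\Theta',1+\mathcal N)$, where $\mathcal N$ is the nilradical. The logarithm identifies it with the vector space $H^1(\Theta',\mathcal N)$, which has no torsion. Hence $\mathcal O(\Theta')|_{\Theta'}$ is trivial.

Since $H^1(X',\mathcal O)=0$, the restriction sequence gives $h^0(X',\mathcal O(\Theta'))\ge2$. This dimension is the same over $K$. So there is a non-constant $P\in K[x,y]$ with $\operatorname{div}P+\Theta\ge0$. As $Z(\Theta)=0$, all $u_i(\Theta)$ vanish, and thus all $u_i(P)\ge0$. Finally $\sigma(P)\ge0$ forces all $u_i(P)=0$. Hence $P\in\mathbb F\setminus K$. ◀

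### 3.2 General existence of a certificate, and decidability

▶ **Theorem 1.** Let $f$ be any polynomial map of $\overline{\mathbb Q}^2$, and let $p,q\in\overline{\mathbb Q}^2$. If $q$ is not in the orbit of $p$, then $\mathcal O(f,p,\{q\})$ has a certificate. Consequently, the Orbit Problem for polynomial maps in two variables over $\overline{\mathbb Q}$ is decidable.

**Proof.** Property 2 covers non-dense orbits, and Property 3 covers dense orbits with $e=\lambda^2$. Otherwise, split so that (4) holds. Each resulting orbit is fast or slow. Property 5 covers the former, and Property 6 with Lemma 4 covers the latter.

To decide an instance, compute the orbit and enumerate certificates in parallel. Exactly one of the two searches succeeds, by Property 1 and the first assertion. ◀

**Remark.** The procedure never has to compute $\lambda_1$, to find a valuation, or to decide whether the orbit is dense. These occur only in the proof that it halts.

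▶ **Theorem 2.** For dominant polynomial maps $f$ of $\overline{\mathbb Q}^2$ with $\lambda_2<\lambda_1$, it is decidable whether the orbit of a given algebraic point meets a given algebraic set defined over $\overline{\mathbb Q}$. The same procedure also halts for any $f$ when the orbit is not dense, and for dominant $f$ with $\lambda_2<\lambda_1^2$ when $\limsup h(p_n)^{1/n}>\lambda_2/\lambda_1$.

**Proof.** Run the two searches of Theorem 1, and consider a negative instance. Property 2 covers non-dense orbits. For a dense orbit the limsup is at least one, so $\lambda_2<\lambda_1$ implies the last set of hypotheses.

Under those hypotheses, split with an integer $m$ so that (4) holds. Since $h_1\le d_1h_0+O(1)$, each new orbit has a limsup greater than $(\lambda_2/\lambda_1)^m$. By Property 6, none is slow. Property 5 gives the certificates. ◀

**Example.** Consider the recurrence $u_{n+2}=P(u_{n+1})+au_n$ with algebraic data, $a\ne0$ and $\deg P\ge2$. The associated Hénon map has $\lambda_2=1$ and $\lambda_1=\deg P$. So for any polynomial $Q$ over $\overline{\mathbb Q}$, one can decide whether $Q(u_n,u_{n+1})=0$ for some $n$.

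The last result shows what a third variable would involve. It uses the device of [12] of multiplying the state by the quantity to be tested.

▶ **Theorem 3.** Let $P_0,P_1,P_2\in\mathbb Q[t]$, where $P_2$ has no root in $\mathbb N$. Let $(u_n)$ be a rational sequence with
$$P_2(n)u_{n+2}=P_1(n)u_{n+1}+P_0(n)u_n.$$
The question whether some $u_n$ is zero reduces to the Orbit Problem for a polynomial map of $\mathbb Q^3$.

**Proof.** We may assume $u_0\ne0$. Put $\tilde P_i=z^\delta P_i(x/z)$, where $\delta$ bounds the three degrees, and
$$F(x,y,z)=y\cdot\big((x+z)y\tilde P_2,\ z(y\tilde P_1+z\tilde P_0),\ zy\tilde P_2\big).$$
Start at $(0,u_1,u_0)$. By induction, as long as $u_0,\dots,u_n$ are non-zero, the $n$-th state is a non-zero multiple of $(n,u_{n+1}/u_n,1)$. The next state is then the origin exactly when $u_{n+1}=0$. ◀

## 4 Conclusion and future work

For polynomial loops in two variables over the algebraic numbers, the absence of a state from the orbit always has a finite explanation. The certificates consist of relations with one-variable maps, which generalise left-eigenvectors, and of linear identities between elevations, which force heights to grow.

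Three questions remain open here.

- **Complexity.** Our existence proof uses compactness and gives no explicit bound on the size of a certificate.
- **Curve targets.** We do not decide them for all plane maps. The dense orbits left out by Theorem 2 are those with $\lambda_2=\lambda_1^2$ and those whose height grows at a rate of at most $\lambda_2/\lambda_1$.
- **Three variables.** A decision procedure would, by Theorem 3, decide the zero problem for all second-order holonomic sequences, for which we know of no algorithm.
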